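# How Many Attention Layers Does Electrical Impedance Tomography Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Cao and Chen applied softmax-free attention to electrical impedance tomography and attributed its success to "frequency bootstrapping". We prove a quantitative form of this principle for the nonlinear inverse operator itself. For $C^s$ conductivities of arbitrary fixed contrast in a disk, let $\mathcal E$ be the best error attainable with $A$ attention layers, $T$ ReLU layers and size $W$. Up to multiplicative and additive constants, $\log(1/\mathcal E)$ equals
$$\min\{\log W,\ A+\log T+\log\log W\}.$$
Thus $O(\log(1/\varepsilon))$ attention layers give accuracy $\varepsilon$ at polynomial size. A network with $o(\log(1/\varepsilon))$ attention layers needs either its depth or the logarithm of its size to be a power of $1/\varepsilon$. The lower bound allows arbitrary real weights and exact data. It rests on a new inequality: Neumann-to-Dirichlet matrices satisfy no polynomial relation of low degree, even approximately.

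## 1 Introduction

Electrical impedance tomography (EIT) seeks the conductivity $\sigma$ inside a body from currents and voltages on its surface. Let $\Omega\subset\mathbb C$ be the unit disk, and let $B_r$ be the disk of radius $r$ about the origin. The potential solves
$$\nabla\cdot(\sigma\nabla u)=0\quad\text{in }\Omega. \tag{1}$$
The Neumann-to-Dirichlet (NtD) map $\Lambda_\sigma$ sends a mean-zero boundary current to the mean-zero boundary voltage. Fix an integer $s\ge2$ and a number $M\ge2$, and put
$$\Sigma=\{\sigma\in C^s(\overline\Omega):\ \sigma\ge1/M,\ \|\sigma\|_{C^s}\le M,\ \sigma=1\text{ outside }B_{1/2}\}.$$
Positive constants $c,C,C_0,C_1,\dots$ depend only on $s$ and $M$.

Only finitely many currents can be applied. Let
$$e_{2n-1}+ie_{2n}=z^n/\sqrt{\pi n},\qquad n(l)=\lceil l/2\rceil,\qquad g_l=\mathbf n\cdot\nabla e_l,$$
where the $e_l$ are real and $\mathbf n$ is the outer normal. The data up to frequency $L$ form the symmetric matrix $\mathbf D_L(\sigma)$ with entries
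$$\mathbf D_{kl}=\int_{\partial\Omega}g_k\,(\Lambda_1-\Lambda_\sigma)g_l\,ds,\qquad k,l\le2L. \tag{2}$$
Equivalently, one knows the harmonic extensions
$$\phi_l=-\sum_{k\le2L}\mathbf D_{kl}\,e_k/n(k),\qquad l\le 2L, \tag{3}$$
whose normal derivatives equal $(\Lambda_\sigma-\Lambda_1)g_l$ up to frequency $L$.

Guo, Cao and Chen (2023) feed harmonic extensions to attention layers $\alpha(QK^\top)V$. They report better reconstructions than with convolutional networks (CNNs) or Fourier neural operators (FNOs). As an explanation, they show that one such layer can turn a sinusoid into one of higher frequency. That statement does not involve the operator $\mathbf D_L(\sigma)\mapsto\sigma$. It leaves open how much resolution attention gains in EIT, and whether the gain can be had without it. We answer both questions on the class $\Sigma$.

## 2 Background, related work, and contributions

**Direct methods.** Nachman (1996) reconstructed planar conductivities through Fredholm equations, and Knudsen et al. (2009) regularized his method. Direct sampling (Chow et al., 2014) evaluates a cheap but inexact index function at each point. Our index function uses the first-order system of Brown and Uhlmann (1997) and the quadratic phase of Bukhgeim (2008), which were also combined by Lakshtanov et al. (2017). Its asymptotic analysis follows Guillarmou and Tzou (2011) and Astala et al. (2016). Truncated inverse Born series (Arridge et al., 2012) and series reversion (Garde and Hyvönen, 2022) give reconstructions that are polynomial in the data.

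**Instability.** Mandache (2001) found well-separated coefficients with exponentially close data. This limits methods with a bounded Lipschitz constant. It does not limit a network with unrestricted weights and exact data, since one ReLU layer can separate any two distinct inputs.

**Operator learners for EIT.** Networks approximating the inverse operator were shown to exist by Castro et al. (2024), Abhishek and Strauss (2024), and de Hoop et al. (2025). Wu et al. (2026) analyze DeepONets for logarithmically stable problems. Schotland et al. (2026) build neural operators on the inverse Born series. Kow et al. (2026) give quantitative bounds for the forward operator.

**Depth in neural networks.** Telgarsky (2016) and Safran (2026) separate ReLU depths using specially constructed targets. Yarotsky (2017) shows that ReLU networks multiply to precision $\delta$ in depth $O(\log(1/\delta))$. Lanthaler and Stuart (2023) give lower bounds for general classes of operators, and Hsu (2026) for one-layer Transformers computing parity. Giannou et al. (2023) implement linear algebra in Transformers. We know of no earlier result that determines the number of attention layers needed for an inverse boundary value problem.

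### 2.1 Contributions

- *A Transformer of logarithmic depth.* An explicit attention network of polynomial size reconstructs every $\sigma\in\Sigma$ from its harmonic extensions (Theorem 1).
- *A polynomial inequality on the range of the forward operator.* No polynomial of low degree is very small on all NtD matrices (Theorem 2).
- *A frequency bootstrapping law.* Logarithmically many attention layers are also necessary (Theorem 3). The trade-off among attention layers, ReLU layers and size is determined up to constants in the exponent (Theorem 4).

## 3 Interplay between multiple scattering and network depth

This section addresses two questions.

- **(Q1)** How much resolution can $A$ attention layers deliver?
- **(Q2)** Can larger weights, more width or more ReLU layers replace them?

### 3.1 From EIT to a network model

A *network* $\mathcal G$ keeps a real state vector, initially the $4L^2$ entries of $\mathbf D_L(\sigma)$. The frequency $L$ is part of the design. Each layer appends entries to the state in one of two ways.

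1. A *ReLU layer* appends the positive parts of affine functions of the state. These functions are its *pre-activations*.
2. An *attention layer* appends the entries of one or more products $QK^\top V$, where the entries of $Q,K,V$ are affine functions of the state.

The output is an affine map from the final state to $L^2(\Omega)$. We write $A$ and $T$ for the numbers of attention and ReLU layers, which may occur in any order. The *size* $W$ is the length of the final state. Weights are arbitrary real numbers. The error is
$$\operatorname{err}(\mathcal G)=\sup_{\sigma\in\Sigma}\|\mathcal G(\mathbf D_L(\sigma))-\sigma\|_{L^2(\Omega)}.$$

Affine operations are free in this model. They include the extension (3), convolutions, Fourier and wavelet transforms, skip connections, positional embeddings, and batch normalization at inference. ReLU versions of U-Nets and FNOs therefore have $A=0$. The softmax-free attention of Guo et al. (2023), with batch normalization, is an attention layer.

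### 3.2 From an index function to a Transformer

**Theorem 1.** *For $0<\varepsilon<1/2$ there is a network with*
$$L\le C\varepsilon^{-2},\qquad A\le4\log_2(1/\varepsilon)+C,\qquad T=2,\qquad W\le\varepsilon^{-C}$$
*such that $\|\mathcal G(\mathbf D)-\sigma\|_{L^2}\le\varepsilon$ whenever $\sigma\in\Sigma$ and $\|\mathbf D-\mathbf D_L(\sigma)\|\le2^{-L}$. It can be taken to be a multi-head Transformer whose tokens are grid points and whose weights are shared among tokens. Its input channels are then the functions (3) and a positional embedding.*

The proof is in Appendix C. At each sampling point, a least-squares problem with $O(L)$ unknowns gives an index function approximating a derivative of $\log\sigma$. The bound on its condition number is exponential in $L$, so we avoid iteration. The solution is a ratio of determinants, and these are computed in $O(\log L)$ layers by the method of Csanky (1976). This answers (Q1).

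### 3.3 From multiple scattering to a polynomial inequality

Once the signs of all pre-activations are fixed, a network is a polynomial of degree at most $3^A$. To answer (Q2) we need to know what such polynomials can detect.

Rescale the data by
$$Y(b)_{kl}=2^{n(k)+n(l)}\,\mathbf D_L(1+b)_{kl}.$$
For a real polynomial $P$ on symmetric $2L\times2L$ matrices, put $\|P\|=\sup_{\|Z\|\le1}|P(Z)|$. We use three concentric regions.

- The *core* is $|z|\le\frac1{16}$ and the *shell* is $\frac38\le|z|\le\frac12$. Let $\mathbb X$ be the Banach space of real $C^s$ functions supported in their union.
- The *ring* is $\frac18\le|z|\le\frac3{16}$. Let $\mathbb W$ be the set of real radial functions supported there with $\|w\|_{C^s}\le\frac18$.

**Theorem 2.** *There is $C_0$ with the following property. Let $L,d\ge1$, $w\in\mathbb W$ and $0<\theta\le1/(C_0(L+d))$. Then every polynomial $P$ of degree at most $d$ satisfies*
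$$\sup_{x\in\mathbb X,\ \|x\|_{C^s}\le\theta}|P(Y(w+x))|\ \ge\ \theta^{C_0d^3}\|P\|.$$

The proof is in Appendix D. For fixed $d$ the loss is only polynomial in $L$. This is a nonlinear effect. The forward operator linearized at $\sigma=1$ has its range in a proper subspace, so for it the inequality fails already at $d=1$.

The proof finds straight lines close to the range. Varying the core moves the data almost exactly along short segments in directions of rank at most $2d$. Varying the shell tilts these directions through an open set of matrices of that rank. A polynomial that is small on a segment is controlled on the whole line, and a polynomial of degree $d$ is determined by its values on matrices of rank at most $d$.

### 3.4 From the polynomial inequality to frequency bootstrapping

**Theorem 3.** *Every network satisfies*
$$\operatorname{err}(\mathcal G)\ \ge\ c\,\min\{W,\ 27^A\,(T+1)(A+\log W)\}^{-s}.$$
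*Every reconstruction that is a polynomial of degree at most $d$ in $\mathbf D_L(\sigma)$, where $d\ge1$, has error at least $c\,(d^3\log(2dL))^{-s}$. Both bounds also hold for the $L^1$ error.*

The proof is in Appendix E. The quantity in braces is a frequency. We construct a ring perturbation $w$ with about that many oscillations, and then choose a core and a shell for which the network cannot tell $w$ from $-w$.

Let $\mathcal E(A,T,W)$ be the infimum of the error over networks with at most $A$ attention layers, at most $T$ ReLU layers and size at most $W$.

**Theorem 4 (Frequency bootstrapping law).** *For $A\ge0$, $T\ge3$ and $W\ge4$,*
$$c\,\Psi-C\ \le\ \log\frac1{\mathcal E(A,T,W)}\ \le\ C\,\Psi,\qquad \Psi=\min\{\log W,\ A+\log T+\log\log W\}.$$

The proof is in Appendix F. Up to constants, one more attention layer is worth as much as doubling the ReLU depth or squaring the size. Table 1 lists the three extreme regimes.

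**Table 1.** Cost of accuracy $\varepsilon$, for small $\varepsilon$.

| Regime | Resource | Sufficient | Necessary |
|---|---|---|---|
| $T=2$, $W\le\varepsilon^{-C}$ | $A$ | $C\log(1/\varepsilon)$ | $c\log(1/\varepsilon)$ |
| $A=0$, $W\le\varepsilon^{-C}$ | $T$ | $\varepsilon^{-C}$ | $c\,\varepsilon^{-1/s}/\log(1/\varepsilon)$ |
| $A=0$, $T=3$ | $\log W$ | $\varepsilon^{-C}$ | $c\,\varepsilon^{-1/s}$ |

## 4 Conclusion

For planar EIT with $C^s$ conductivities, the attainable resolution grows exponentially with the number of attention layers, and no faster. It grows polynomially with ReLU depth and polylogarithmically with size. This confirms, for the inverse operator itself, the advantage of multiplicative layers suggested by Guo et al. (2023). The theorems concern approximation rather than training, and they do not cover the two-valued benchmark of that paper. Appendix G states these limits.

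## Appendix A. Table of notations

| Notation | Meaning |
|---|---|
| $\lVert Z\rVert$ | operator norm of a matrix |
| $\lVert f\rVert_{C^s}$ | largest supremum norm of a derivative of order at most $s$ |
| $\mathbf e_l$, $\vartheta$ | coordinate unit vector, polar angle |
| $\mathcal H$ | $H^1(\Omega)/\mathbb R$ with $\langle u,v\rangle=\int_\Omega\nabla u\cdot\nabla v$ |
| $\lvert u\rvert_*$ | $\lVert\nabla u\rVert_{L^2(B_{1/2})}$ |
| $[E]$ | least $\eta$ with $\lvert\langle Eu,v\rangle\rvert\le\eta\lvert u\rvert_*\lvert v\rvert_*$ for all $u,v\in\mathcal H$ |
| $\mathcal M_b$ | the operator with $\langle\mathcal M_bu,v\rangle=\int b\,\nabla u\cdot\nabla v$ |
| $\bar\partial^{-1}$, $\partial^{-1}$ | convolution with $1/(\pi z)$, $1/(\pi\bar z)$ |

## Appendix B. Background of EIT

Put $h_l(z)=e_l(2z)$, and define $U:\mathbb R^{2L}\to\mathcal H$ by $U\mathbf e_l=h_l$. Then $|Uy|_*=|y|$. For a symmetric operator $E$ with $I+E$ invertible, set
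$$\mathcal Y(E)=U^*\big(I-(I+E)^{-1}\big)U=U^*EU-U^*E(I+E)^{-1}EU.$$
For conductivity $1+b$, the current $\mathbf n\cdot\nabla h_l$ produces the potential $(I+\mathcal M_b)^{-1}h_l$. Hence $Y(b)=\mathcal Y(\mathcal M_b)$.

We have $\|Eu\|\le[E]\,|u|_*$. Also $[\mathcal M_b]\le\|b\|_\infty$ when $b$ is supported in $\overline B_{1/2}$. It follows that
$$|\mathbf D_{kl}|\le C\,2^{-n(k)-n(l)}\qquad(\sigma\in\Sigma,\ k,l\ge1). \tag{4}$$
If $[E],[E']\le\frac12$, the same bounds and the resolvent identity give
$$|(I+E)^{-1}Uy|_*\le2|y|,\qquad\|\mathcal Y(E)\|\le1,\qquad\|\mathcal Y(E)-\mathcal Y(E')\|\le4[E-E']. \tag{5}$$

Let $O\subset B_{1/2}$ be an open disk or annulus. Let $a$ be supported in $O$ with $\|a\|_\infty\le\frac18$. Write $u^a$ for the solution of $\nabla\cdot((1+a)\nabla u^a)=0$ in $O$ with the same trace as $u$. In particular, $u^0$ is harmonic. If $\mathsf P$ is the orthogonal projection onto $\nabla H^1_0(O)$, then $\nabla u^a=(I+\mathsf Pa)^{-1}\nabla u^0$. Define a symmetric operator by
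$$\langle E_O(a)u,v\rangle=\int_Oa\,\nabla u^a\cdot\nabla v^0=\sum_{j\ge0}\int_Oa(-\mathsf Pa)^j\nabla u^0\cdot\nabla v^0. \tag{6}$$
The series gives
$$|\langle E_O(a)u,v\rangle|\le2\|a\|_\infty\|\nabla u^0\|_{L^2(\operatorname{supp}a)}\|\nabla v^0\|_{L^2(\operatorname{supp}a)}. \tag{7}$$

**Lemma 1.** *Let $b$ be supported in $\overline B_{1/2}\setminus O$ with $\|b\|_\infty\le\frac14$. Then $(I+\mathcal M_{a+b})^{-1}h_l$ and $(I+\mathcal M_b+E_O(a))^{-1}h_l$ agree outside $O$, and*
$$Y(a+b)=\mathcal Y(\mathcal M_b+E_O(a)).$$

*Proof.* Let $u$ be the first function, so $u=u^a$ in $O$. Let $\tilde u$ equal $u^0$ in $O$ and $u$ elsewhere. For every $v$,
$$\int_O(1+a)\nabla u\cdot\nabla v=\int_O(1+a)\nabla u\cdot\nabla v^0=\int_O\nabla\tilde u\cdot\nabla v+\langle E_O(a)\tilde u,v\rangle.$$
So $\tilde u$ is the second function. Finally, $u-\tilde u\in H_0^1(O)$ is orthogonal to every $h_k$. ∎

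## Appendix C. Proof of Theorem 1

Steps 1 and 2 adapt the arguments credited in Section 2. We include them to have bounds uniform over $\Sigma$.

**Step 1: special solutions.** Put $q=-\frac12\partial\log\sigma$. This function is supported in $\overline B_{1/2}$, and $\|q\|_{C^1}\le C$. If a complex function $u$ solves (1), then $v_1=\sqrt\sigma\,\partial u$ and $v_2=\sqrt\sigma\,\bar\partial u$ satisfy
$$\bar\partial v_1=qv_2,\qquad\partial v_2=\bar qv_1.$$
Conversely, this system gives $\bar\partial(v_1/\sqrt\sigma)=\partial(v_2/\sqrt\sigma)$ and $\bar\partial(\sqrt\sigma v_1)+\partial(\sqrt\sigma v_2)=0$. So each of its solutions comes from a solution of (1).

Fix $x\in\Omega$ and a large integer $\tau$. Put $\Phi=\tau(z-x)^2$ and $\mathsf e=e^{\Phi-\bar\Phi}$. Writing $v_1=e^\Phi m_1$ and $v_2=e^{\bar\Phi}m_2$, the system becomes
$$\bar\partial m_1=q\bar{\mathsf e}\,m_2,\qquad\partial m_2=\bar q\mathsf e\,m_1.$$
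Let $\mathcal K_1m=\bar\partial^{-1}(q\bar{\mathsf e}m)$ and $\mathcal K_2m=\partial^{-1}(\bar q\mathsf em)$.

We claim that, for $f\in W^{1,4}(\mathbb C)$ supported in $\overline B_{1/2}$,
$$\|\bar\partial^{-1}(\mathsf e^{\pm1}f)\|_{L^4}+\|\partial^{-1}(\mathsf e^{\pm1}f)\|_{L^4}\le C\tau^{-3/4}\|f\|_{W^{1,4}}. \tag{8}$$
Take a cutoff $\chi$ equal to $1$ for $|z-x|\le\tau^{-1/2}$ and to $0$ for $|z-x|\ge2\tau^{-1/2}$, with $|\nabla\chi|\le C\tau^{1/2}$. Put $F=\mp(1-\chi)f/(2\tau\overline{(z-x)})$. Then
$$\mathsf e^{\pm1}f=\bar\partial(\mathsf e^{\pm1}F)+\mathsf e^{\pm1}(\chi f-\bar\partial F).$$
Since $W^{1,4}\subset L^\infty$, direct integration and Hölder's inequality bound each of $\|F\|_4$, $\|\chi f\|_{4/3}$ and $\|\bar\partial F\|_{4/3}$ by $C\tau^{-3/4}\|f\|_{W^{1,4}}$. The operator $\bar\partial^{-1}$ is bounded from $L^{4/3}$ to $L^4$. This bounds the first term of (8), and conjugation bounds the second.

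By the Calderón–Zygmund estimate, $\mathcal K_j:L^4(B_{1/2})\to W^{1,4}(B_{1/2})$ has norm at most $C$. By (8), $\mathcal K_1\mathcal K_2$ and $\mathcal K_2\mathcal K_1$ then have norm at most $C\tau^{-3/4}$ on $L^4(B_{1/2})$. For large $\tau$ the system
$$m_1=f_1+\mathcal K_1m_2,\qquad m_2=f_2+\mathcal K_2m_1 \tag{9}$$
is therefore uniquely solvable in $L^4(B_{1/2})$, with $\|m\|_4\le C\|f\|_4$.

Let $m^*$ be the solution for $f=(1,0)$, extended to $\mathbb C$ by (9). Then $\|m_2^*\|_4\le C\|\mathcal K_21\|_4\le C\tau^{-3/4}$. For $|z|>\frac12$,
$$m_1^*=1+\sum_{j\ge1}y_jz^{-j},\qquad m_2^*=\sum_{j\ge1}y_j'\bar z^{-j},\qquad|y_j|+|y_j'|\le C2^{-j}, \tag{10}$$
and $\pi y_1'=\int\bar q\,\mathsf e\,m_1^*$.

**Step 2: the coefficient $y_1'$ samples $\bar q$.** By (8),
$$\pi y_1'-\int\bar q\,\mathsf e=-\int\bar\partial^{-1}(\bar q\mathsf e)\,q\bar{\mathsf e}\,m_2^*=O(\tau^{-3/2}).$$
The function $q_\tau(x)=\frac{2\tau}\pi\int\bar q\,\mathsf e$ is obtained from $\bar q$ by the Fourier multiplier $e^{-i\xi_1\xi_2/(4\tau)}$. This multiplier differs from $1$ by at most $|\xi|\tau^{-1/2}$. Hence
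$$|2\tau y_1'-q_\tau(x)|\le C\tau^{-1/2},\qquad\|q_\tau-\bar q\|_{L^2}\le C\tau^{-1/2},\qquad|\nabla q_\tau|\le C\tau. \tag{11}$$

**Step 3: a least-squares problem for $y_1'$.** For a pair $\mu=(\mu_1,\mu_2)$ of functions on $\partial\Omega$, put
$$g=ze^\Phi\mu_1+\bar ze^{\bar\Phi}\mu_2,\qquad k=i\big(ze^\Phi\mu_1-\bar ze^{\bar\Phi}\mu_2\big).$$
If $\mu$ comes from a potential $u$, these are the normal and tangential derivatives of $u$. With $g_0$ the mean of $g$, define
$$\operatorname{Res}_\sigma\mu=\big(g_0,\ k-\partial_\vartheta\Lambda_\sigma(g-g_0)\big)\in\mathbb C\oplus L^2(\partial\Omega).$$
Then $\operatorname{Res}_\sigma m^*=0$. By (4) and $|\Phi|\le4\tau$, the operator $\operatorname{Res}_\sigma$ has norm at most $Ce^{4\tau}$ on $L^2$.

Let $L=20\tau$. For $\mathbf y=(y_j,y_j')_{j\le L}\in\mathbb C^{2L}$, put $\mu(\mathbf y)=(\sum y_jz^{-j},\sum y_j'\bar z^{-j})$. We claim that
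$$|\mathbf y|\le Ce^{4\tau}\|\operatorname{Res}_\sigma\mu(\mathbf y)\|. \tag{12}$$
Write $\mu=\mu(\mathbf y)$ and $\delta=e^{4\tau}\|\operatorname{Res}_\sigma\mu\|$. Solve (1) with current $g-g_0$, and let $m$ be the associated pair. Then $\|m-\mu\|_{L^2(\partial\Omega)}\le C\delta$.

The function $f_1=m_1-\mathcal K_1m_2$ is holomorphic in $\Omega$. On $\partial\Omega$, both $\mathcal K_1m_2$ and $\mu_1$ have only negative frequencies. So $f_1$ is the projection of $m_1-\mu_1$ onto the nonnegative frequencies. It is therefore $O(\delta)$ in $L^2(\partial\Omega)$ and in $L^\infty(B_{1/2})$. The same holds for the antiholomorphic function $f_2=m_2-\mathcal K_2m_1$. By (9), $m$ is $O(\delta)$ in $L^4(B_{1/2})$, and then also in $L^2(\partial\Omega)$. This proves (12).

Now let $\|\mathbf D-\mathbf D_L(\sigma)\|\le2^{-L}$. Define $\operatorname{Res}_{\mathbf D}$ by replacing $\Lambda_\sigma$ with
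$$g\mapsto\Lambda_1g-\sum_{k,l\le2L}\mathbf D_{kl}\Big(\int_{\partial\Omega}g\,e_l\Big)e_k.$$
By (4), $\|\operatorname{Res}_{\mathbf D}-\operatorname{Res}_\sigma\|\le CLe^{4\tau}2^{-L}$. Since $2^{-L}\le e^{-13\tau}$, (12) also holds for $\operatorname{Res}_{\mathbf D}$ when $\tau$ is large.

Let $\hat{\mathbf y}$ minimize $\|\operatorname{Res}_{\mathbf D}((1,0)+\mu(\mathbf y))\|$. The truncation of (10) has residual at most $CLe^{4\tau}2^{-L}$. So its coefficient vector is within $CLe^{8\tau}2^{-L}\le e^{-\tau}$ of $\hat{\mathbf y}$. By (11), the *index function* $\mathcal I(x)=2\tau\hat y_1'$ satisfies
$$|\mathcal I(x)-q_\tau(x)|\le C\tau^{-1/2},\qquad|\mathcal I(x)|\le R:=C\tau. \tag{13}$$

The normal equations form a real system of order $4L$. Their entries are polynomials of degree at most two in $\mathbf D$, with coefficients independent of $\sigma$. Their matrix is bounded below by $ce^{-8\tau}I$. By Cramer's rule, $\operatorname{Re}\mathcal I(x)$ and $\operatorname{Im}\mathcal I(x)$ have the form $\mathsf n/\mathsf d$. Here $\mathsf n/(2\tau)$ and $\mathsf d$ are determinants of order $4L$, and $\mathsf d\ge\mathsf d_0:=(ce^{-8\tau})^{4L}$.

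**Step 4: the network.** Divide $(-1,1)^2$ into pixels of side $h=\tau^{-2}$. Treat in parallel the centers $x$ of all pixels that meet $B_{1/2}$.

An attention layer can append any list of products of two affine functions of the state. So one layer forms the normal equations.

For a matrix $\mathbf G$ of order $n=4L$, repeated doubling gives $\mathbf G,\dots,\mathbf G^n$ in $\lceil\log_2n\rceil$ layers. This yields the traces $p_i=\operatorname{tr}\mathbf G^i$. The elementary symmetric functions $c_0=1,\dots,c_n=\det\mathbf G$ of the eigenvalues satisfy Newton's identities
$$c_k=\frac1k\sum_{i=1}^k(-1)^{i-1}p_i\,c_{k-i}.$$
In vector form, $\mathbf c=\mathbf e_0+\mathbf N\mathbf c$, where $\mathbf N$ is strictly triangular and linear in the $p_i$. So $\mathbf c=\sum_{k=0}^n\mathbf N^k\mathbf e_0$ takes another $\lceil\log_2n\rceil$ layers.

One ReLU layer performs the division. With $\operatorname{clip}(t)=t_+-(t-1)_+$, the number
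$$-R+\frac1\tau\sum_{j=0}^{\lceil2R\tau\rceil}\operatorname{clip}\Big(\frac{\tau\mathsf n+(R\tau-j)\mathsf d}{\mathsf d_0}\Big)$$
is within $1/\tau$ of $\mathsf n/\mathsf d$. Let $\mathcal I_h$ be the resulting piecewise constant function, set to zero on the other pixels. By (11) and (13), $\|\mathcal I_h-\bar q\|_{L^2}\le C\tau^{-1/2}$.

Since $\log\sigma=-2\bar\partial^{-1}\bar q$, the pixel averages of $-2\operatorname{Re}\bar\partial^{-1}\mathcal I_h$ approximate $\log\sigma$ within $C\tau^{-1/2}$ in $L^2(\Omega)$. They are affine in the state. A second ReLU layer applies the piecewise linear interpolant of $\exp$ at $\tau$ equally spaced nodes in $[-\log M,\log M]$, extended by constants. The final error is at most $C\tau^{-1/2}$, and the size is at most $\tau^C$. Take $\tau=\lceil C\varepsilon^{-2}\rceil$.

**Step 5: Transformer form.** Use the pixel centers $z_j$ as tokens, with $\alpha=h^2$. The grid has more than $L$ points per side, so the samples of $e_1,\dots,e_{2L}$ are linearly independent. By (3) there are positional channels $\kappa_k$ with $\alpha\sum_j\kappa_k(z_j)\phi_l(z_j)=\mathbf D_{kl}$. Heads with $Q=1$, $K=\kappa_k$ and $V=\phi_l$ copy $\mathbf D$ to every token.

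On channels that are constant across tokens, a one-channel head returns $4QKV$. So Step 4 is carried out by multi-head attention, residual connections and pointwise ReLU layers.

A last head gives each token its own pixel value. Its query at $z_j$ is the positional vector $\mathbf e_j$, its key is the vector of all pixel values, and its value is $\frac14$. In total, $A=3+2\lceil\log_24L\rceil$. ∎

## Appendix D. Proof of Theorem 2

We may assume $L>d$. Otherwise replace $L$ by $d+1$, which leaves $\|P\|$ unchanged. In either case $\theta\le1/(C_0L)$. The constants below do not depend on $C_0$, which is taken large at the end.

We use three standard facts about a real polynomial $p$ of degree at most $d$ on a normed space. They follow from the inequalities of Chebyshev, Markov and Bernstein on lines, and from polarization.

- **(P1)** If $|p|\le1$ on the ball of radius $r$ about $x_0$, then $|p(x)|\le(2\|x-x_0\|/r)^d$ outside it.
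- **(P2)** If $|p|\le1$ on the unit ball, then $|p|$ and its Lipschitz constant are at most $C^d$ on the ball of radius $5$.
- **(P3)** The homogeneous parts satisfy $|p_j(x)|\le3^d\sup_{|t|\le1}|p(tx)|$. Their symmetric multilinear forms satisfy $|\check p_j(x_1,\dots,x_j)|\le e^j\max_\pm|p_j((\pm x_1\pm\dots\pm x_j)/j)|$.

The next two lemmas let us prescribe finitely many entries of a response matrix. Chesnel et al. (2015) use a fixed-point argument of the same kind.

**Lemma 2.** *Let $0<r\le1\le\Gamma$. Let $F$ be a $C^1$ map from the ball $\|x\|\le r$ of a Banach space to a finite-dimensional normed space. Suppose that $\|DF(x)-DF(0)\|\le\Gamma\|x\|$, and that $DF(0)$ has a linear right inverse $\mathcal J$ of norm at most $\Gamma$. Then the image of $F$ contains the ball of radius $r/(4\Gamma^3)$ about $F(0)$.*

*Proof.* Let $|v|\le r/(4\Gamma^3)$. The map $y\mapsto v+y+F(0)-F(\mathcal Jy)$ is a $\frac12$-contraction of the ball $|y|\le r/(2\Gamma^3)$ into itself. Its fixed point satisfies $F(\mathcal Jy)=F(0)+v$. ∎

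**Lemma 3.** *Let $K,m\ge1$. Let $I\subset\mathbb Z^2\cap[-K,K]^2$ be invariant under $(p,q)\mapsto(q,p)$, with at most $m$ points on each line $p-q=k$. Given numbers $c_{pq}=\overline{c_{qp}}$ indexed by $I$, there is a real smooth function $a$ supported in $\frac34<|\zeta|<1$ with*
$$\int a\,\zeta^p\bar\zeta^q=c_{pq},\qquad\|a\|_{C^s}\le(CKm)^{Cm}\max|c_{pq}|.$$
*It depends real-linearly on the $c_{pq}$.*

*Proof.* Write $\zeta=e^{-t+i\vartheta}$ and $a=\frac1{2\pi}\sum_ka_k(t)e^{-ik\vartheta}$. The conditions on $a_k$ are
$$\int a_k(t)e^{-\lambda t}dt=c_{pq},\qquad p-q=k,\quad\lambda=p+q+2.$$
They involve at most $m$ distinct integers $\lambda$, with $|\lambda|\le4K$.

Let $h=1/(20Km)$. Let $\chi\ge0$ be a bump in $(0,h)$ with integral $1$ and $\|\chi\|_{C^s}\le Ch^{-s-1}$. Take $a_k=\sum_{j=0}^{m-1}\alpha_j\chi(t-jh)$. The conditions prescribe the polynomial $\sum\alpha_jX^j$ at the nodes $X=e^{-\lambda h}$, with values at most $2\max|c_{pq}|$. These nodes lie in $[\frac12,2]$ and are $h/2$-separated. Lagrange interpolation gives $\sum|\alpha_j|\le2m(6/h)^{m}\max|c_{pq}|$, and the $C^s$ bound follows. Finally, $\bar a$ has the same moments, so we may replace $a$ by its real part. ∎

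For real $\gamma$, put $f_{m,\gamma}=\zeta^m-\gamma\bar\zeta^{-m}$. From $\nabla u\cdot\nabla v=2(\partial u\,\bar\partial v+\bar\partial u\,\partial v)$ we get
$$\begin{aligned}\nabla f_{m,\gamma}\cdot\nabla f_{n,\gamma'}&=2mn\big(\gamma\,\zeta^{n-1}\bar\zeta^{-m-1}+\gamma'\zeta^{m-1}\bar\zeta^{-n-1}\big),\\ \nabla f_{m,\gamma}\cdot\nabla\overline{f_{n,\gamma'}}&=2mn\big(\zeta^{m-1}\bar\zeta^{n-1}+\gamma\gamma'\zeta^{-n-1}\bar\zeta^{-m-1}\big).\end{aligned} \tag{14}$$

Write $B=B_{1/16}$. Let $\Pi u\in\ell^2$ be the coefficients of $u|_{\partial B}$, modulo constants, in the basis $e_l(16z)$. Let $\Pi_du$ be the first $2d$ of them. By the Dirichlet principle, $|\Pi u|\le|u|_*$.

**Lemma 4 (The core).** *Let $N\ge d$ be an integer and let $0<\varrho\le\theta$. There is a radial $a_0$ supported in $B$, with $\|a_0\|_{C^s}\le\theta$, that has the following property. For every symmetric $2d\times2d$ matrix $S$ with $\|S\|\le\varrho^{(4s+10)d}(CN)^{-CN}$, there is $a$ supported in $B$ with $\|a\|_{C^s}\le\theta$ and*
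$$[E_B(a)-E_B(a_0)-\Pi_d^*S\Pi_d]\le\varrho^N.$$

*Proof.* Use the variable $\zeta=16z/\varrho$, and put $\eta=\varrho^{s+2}$. Fix a radial cutoff $0\le\chi\le1$, equal to $1$ for $|\zeta|\le\frac14$ and to $0$ for $|\zeta|\ge\frac12$. Take $a_0=\eta\chi(\zeta)$ and $a=a_0+a_1(\zeta)$. Here $a_1$ is supported in $\frac34\le|\zeta|\le1$ and has $C^s$ norm at most $\eta$ in $\zeta$. In the variable $z$ we then have $\|a\|_{C^s}\le C\varrho^2\le\theta$.

By (6),
$$E_B(a)=\Pi^*D_\varrho R(a)D_\varrho\Pi,\qquad D_\varrho=\operatorname{diag}(\varrho^{n(l)}),$$
where $R(a)$ is the matrix of the series (6) on the functions $e_l(\zeta)$. Their gradients are orthonormal on $|\zeta|<1$. So $\|R(a)\|\le2\eta$, and the second derivative of $R$ is bounded by $C$. The derivative at $a_0$ is
$$a_1\mapsto\int a_1\nabla u_k\cdot\nabla u_l,$$
where $u_l$ solves the equation with conductivity $1+a_0$ and equals $e_l(\zeta)$ on $|\zeta|=1/\varrho$.

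For $|\zeta|\ge\frac12$, radial symmetry gives
$$u_{2m-1}+iu_{2m}=\alpha_mf_{m,\gamma_m}/\sqrt{\pi m},\qquad\alpha_m=(1-\gamma_m\varrho^{2m})^{-1}.$$
The number $(1+\gamma_m)/(1-\gamma_m)$ is the least energy $\int_{|\zeta|<1}(1+a_0)|\nabla u|^2$ among functions with the trace of $e_{2m}(\zeta)$ on $|\zeta|=1$. It is at most $1+\eta$. Completing the square shows that it is at least
$$\int_{|\zeta|<1}\Big(2-\frac1{1+a_0}\Big)|\nabla e_{2m}|^2\ge1+\tfrac12\eta\,16^{-m}.$$
Hence $\eta\,16^{-m}/6\le\gamma_m\le\eta$ and $1\le\alpha_m\le2$.

In the complex basis, a real symmetric $2N\times2N$ matrix corresponds to a complex symmetric matrix $(s_{mn})$ together with a Hermitian matrix $(t_{mn})$. Prescribe for $a_1$ the moments
$$c_{m-1,-n-1}=\frac{s_{mn}}{4mn\gamma_n},\qquad c_{m-1,n-1}=\frac{t_{mn}}{2mn},\qquad c_{-m-1,-n-1}=0\qquad(m,n\le N),$$
together with their conjugates. Then the two products (14), with $\gamma=\gamma_m$ and $\gamma'=\gamma_n$, integrate against $a_1$ to $s_{mn}$ and $t_{mn}$. By Lemma 3, the derivative of the leading $2N\times2N$ block of $R$ has a right inverse of norm at most $\eta^{-1}(CN)^{CN}$.

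By Lemma 2, this block of $R(a)-R(a_0)$ can be any symmetric matrix of norm at most $\eta^4(CN)^{-CN}$. Choose it to be $D_\varrho^{-1}SD_\varrho^{-1}$, padded with zeros. The remaining part of $D_\varrho(R(a)-R(a_0))D_\varrho$ has norm at most $8\eta\varrho^{N+1}\le\varrho^N$. ∎

Put $E_0=\mathcal M_w+E_B(a_0)$.

**Lemma 5 (The shell).** *There is a diagonal matrix $\omega$ with $\|\omega^{-1}\|\le16^{4d}$ for which the following holds. Put*
$$J=\omega^{-1}\Pi_d,\qquad\mathbf H(b)=J(I+E_0+\mathcal M_b)^{-1}U.$$
*Every $2d\times2L$ matrix $\mathbf V$ with $\|\mathbf V-[I\ \ 0]\|\le\theta^{C_1d}$ can be written as $\mathbf V=\mathbf F\,\mathbf H(b)$. Here $\|\mathbf F\|\le3$, and $b$ is supported in the shell with $\|b\|_{C^s}\le\theta$.*

*Proof.* Let $u_l=(I+E_0)^{-1}h_l$ and $n=n(l)$. By Lemma 1, $u_l$ agrees outside $B$ with the potential $f(r)e_l(e^{i\vartheta})$ for the radial conductivity $\sigma=1+w+a_0\in[\frac12,2]$. The Dirichlet principle on $B_r$ gives
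$$n/2\le\sigma rf'/f\le2n.$$
Since $f'(1)=n2^n$, we get $f(1)\ge1$ and $f(\frac1{16})\ge16^{-4n}$. Take $\omega_{ll}=f(\frac1{16})$. Then $\mathbf H(0)=[I\ \ 0]$.

The derivative of $\mathbf H$ at $0$ has entries $-\int b\,\nabla\psi_k\cdot\nabla u_l$, where $\psi_k=(I+E_0)^{-1}J^*\mathbf e_k$. Outside the ring, $\psi_k$ is harmonic, has the angular dependence of $e_k$, and has zero normal derivative on $\partial\Omega$. It is normalized by $\langle\psi_k,h_k\rangle=\mathbf H(0)_{kk}=1$. In the variable $\zeta=2z$ we therefore have, on the shell,
$$\psi_{2m-1}+i\psi_{2m}=\frac{4^{-m}f_{m,-4^m}}{2\sqrt{\pi m}},\qquad u_{2n-1}+iu_{2n}=\frac{f_{n,\gamma_n'}}{(1+4^{-n}\gamma'_n)\sqrt{\pi n}}.$$
Here $|\gamma_n'|<1$, because $f$ and $f'$ are positive.

Apply (14) for $m\le d<n\le L$. The four exponent pairs are distinct even as unordered pairs, and they determine $(m,n)$. Together with their reflections, they place at most $4d$ points on each line $p-q=k$. In each line of (14), prescribe the moment of the first monomial and set the moment of the second to zero.

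Write $\mathbf H=[\mathbf H_1\ \ \mathbf H_2]$ with $\mathbf H_1$ square. By Lemma 3, $D\mathbf H_2(0)$ has a right inverse of norm at most $(CLd)^{Cd}\le\theta^{-Cd}$.

On the ball $\|b\|_{C^s}\le\theta^d$, the first two derivatives of $\mathbf H$ are at most $C^d$, by (5). In particular $\|\mathbf H_1-I\|\le\frac12$. The map $\mathbf H_1^{-1}\mathbf H_2$ vanishes at $0$, has derivative $D\mathbf H_2(0)$ there, and has second derivative at most $C^d$. By Lemma 2 its image contains a ball of radius $\theta^{Cd}$ about $0$.

Given $\mathbf V=[\mathbf V_1\ \ \mathbf V_2]$, choose $b$ with $\mathbf H_1^{-1}\mathbf H_2=\mathbf V_1^{-1}\mathbf V_2$, and take $\mathbf F=\mathbf V_1\mathbf H_1^{-1}$. ∎

**Lemma 6.** *Every polynomial $P$ of degree at most $d$ satisfies*
$$\|P\|\le\theta^{-C_2d^2}\sup\big\{|P(\mathbf V^\top S_0\mathbf V)|:\ S_0=S_0^\top,\ \|S_0\|\le1,\ \|\mathbf V-[I\ \ 0]\|\le\theta^{C_1d}\big\}.$$

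*Proof.* The expression has degree at most $2d$ in $\mathbf V$. By (P1), the supremum extends to all $\|\mathbf V\|\le1$ at the cost of a factor $(4\theta^{-C_1d})^{2d}$. This covers all symmetric matrices of rank at most $d$ and norm at most $1$.

By (P3), it then controls each $\check P_j$ on rank-one arguments of norm at most $1$, at the cost of $C^d$. A symmetric matrix of norm at most $1$ is a sum of $2L$ such arguments. Expanding by multilinearity costs $(2L)^d$. ∎

*Proof of Theorem 2.* Let $\mathsf S$ be the supremum in the theorem. Take $N=(4s+12)d^2$, and leave $\varrho\le\theta$ free for now. Fix $\mathbf V$ and $S_0$ as in Lemma 6, and take $b$ and $\mathbf F$ from Lemma 5. Put
$$E_1=E_0+\mathcal M_b,\qquad Y_1=\mathcal Y(E_1),\qquad\mathbf G=J(I+E_1)^{-1}J^*.$$
Then $\|Y_1\|\le1$ and $\|\mathbf G\|\le C^d$. For small symmetric $S$, the Woodbury identity gives
$$\mathcal Y(E_1+J^*SJ)=Y_1+\mathbf H(b)^\top S(I+\mathbf GS)^{-1}\mathbf H(b).$$
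Take $S'=t\,\mathbf F^\top S_0\mathbf F$ and $S=S'(I-\mathbf GS')^{-1}$. Then $S$ is symmetric, and the right side equals $Y_1+t\,\mathbf V^\top S_0\mathbf V$.

Lemma 4 applies to $\omega^{-1}S\omega^{-1}$ whenever
$$|t|\le t_0:=\varrho^{(4s+11)d}(CN)^{-CN}.$$
By Lemma 1 and (5), it gives $a$ with
$$\|Y(w+a+b)-Y_1-t\,\mathbf V^\top S_0\mathbf V\|\le4\varrho^N.$$
The supports of $a$ and $b$ are disjoint, so $a+b\in\mathbb X$ has norm at most $\theta$. By (P2),
$$|P(Y_1+t\,\mathbf V^\top S_0\mathbf V)|\le\mathsf S+C^d\varrho^N\|P\|\qquad(|t|\le t_0).$$

Put $\lambda=\theta^{-(C_2+1)d^2}$ and $P_\lambda(Z)=P(\lambda Z)$. Extrapolate to $t=\lambda$ by (P1). Then remove the shift $Y_1/\lambda$ by (P2). This gives
$$|P_\lambda(\mathbf V^\top S_0\mathbf V)|\le(2\lambda/t_0)^d\big(\mathsf S+C^d\varrho^N\|P\|\big)+C^d\lambda^{-1}\|P_\lambda\|.$$
Apply Lemma 6 to $P_\lambda$. The last term is absorbed, since $C^d\theta^{d^2}\le\frac12$. We also have $\|P\|\le\|P_\lambda\|$ and $(CN)^{CNd}\le\theta^{-Cd^3}$. Therefore
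$$\|P\|\le\theta^{-C_3d^3}\big(\varrho^{-(4s+11)d^2}\,\mathsf S+\varrho^{d^2}\|P\|\big),$$
with $C_3$ independent of $\varrho$. Choose $\varrho=\theta^{(C_3+1)d}$ and absorb the last term. We obtain $\|P\|\le\theta^{-Cd^3}\mathsf S$. ∎

## Appendix E. Proof of Theorem 3

The first lemma uses the construction of Hobby and Rice (1965).

**Lemma 7.** *For every continuous $F:\mathbb W\to\mathbb R^k$ there is $w\in\mathbb W$ with $F(w)=F(-w)$ and $\|w\|_{L^1}\ge ck^{-s}$.*

*Proof.* Let $I$ be the middle half of $[\frac18,\frac3{16}]$. For $y$ in the unit sphere of $\mathbb R^{k+1}$, divide $I$ into consecutive intervals of lengths $|I|y_j^2$. Let $f_y$ equal $\operatorname{sgn}y_j$ on the $j$-th interval and $0$ outside $I$.

Mollify $f_y$ at scale $|I|/(8(k+2))$. The result has modulus $1$ on at least half of $I$. Multiply it by $ck^{-s}$ and regard it as a radial function $w_y\in\mathbb W$. The map $y\mapsto w_y$ is odd and continuous. Apply the Borsuk–Ulam theorem to $y\mapsto F(w_y)$. ∎

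**Lemma 8.** *For every integer $\xi\ge1$ there is $w\in\mathbb W$ with $\|w\|_{L^1}\ge c\xi^{-s}$ such that*
$$\|Y(w+x)-Y(-w+x)\|\le4^{-\xi}$$
*for all $L$ and all $x\in\mathbb X$ with $\|x\|_\infty\le\frac14$.*

*Proof.* Let $O=\{\frac1{16}<|z|<\frac38\}$. The form $E_O(w)$ depends only on the traces on the two boundary circles, and it is invariant under rotations and reflections. So it splits by angular frequency, with one symmetric $2\times2$ block for each frequency. Lemma 7 with $k=3(\xi+1)$ gives $w$ such that the blocks of $w$ and $-w$ agree at frequencies $0,\dots,\xi$.

A harmonic function $\alpha z^m+\beta\bar z^{-m}$ has at most the fraction $4^{-m}$ of its energy in $O$ on the ring. To see this, note that the two terms have orthogonal gradients, and compare the ring with its dilates by $2$ and by $\frac12$. By (7), $[E_O(w)-E_O(-w)]\le4^{-\xi-1}$. Now use Lemma 1 and (5). ∎

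**Lemma 9.** *Let $p_1,\dots,p_k$, with $k\le W$, be nonzero continuous real polynomials of degree at most $\nu$ on $\mathbb X$. Let $\mathcal B$ be a closed ball of radius $r$ inside the unit ball. Then $\mathcal B$ contains a closed ball of radius $r'=r/(32\nu^4W^4)$ on which*
$$|p_i|\ge(r'/3)^\nu\sup_{\|x\|\le1}|p_i(x)|\qquad\text{for all }i.$$

*Proof.* The product $p=\prod p_i$ is nonzero and has degree at most $m=\nu W$. Let $\mu=\sup_{\mathcal B}|p|$. Choose a point where $|p|\ge\frac34\mu$, and move it toward the center by the fraction $1/(4m^2)$ of its distance. By Markov's inequality, the new point $x^*$ satisfies $|p(x^*)|\ge\mu/2$. The ball of radius $r_1=r/(4m^2)$ about $x^*$ lies in $\mathcal B$.

For a unit vector $v$, put $f(t)=p(x^*+tr_1v)$. Repeated use of Markov's inequality gives $|f^{(j)}(0)|\le m^{2j}\mu$. So $|f(t)-f(0)|<\mu/2$ for complex $|t|\le1/(4m^2)$, and $f$ has no zero there. Consequently
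$$p_i(x^*+tv)=p_i(x^*)\prod_j(1-t/t_j),$$
with at most $\nu$ factors and $|t_j|\ge2r'$.

Taking $|t|\le2$ gives $\sup_{\|x\|\le1}|p_i|\le(3/(2r'))^\nu|p_i(x^*)|$. Taking $|t|\le r'$ gives $|p_i|\ge2^{-\nu}|p_i(x^*)|$ on the ball of radius $r'$ about $x^*$. ∎

*Proof of Theorem 3.* It suffices to bound the $L^1$ error. Lemma 7, applied to $F(w)=\mathbf D_L(1+w)$, gives two conductivities $1\pm w$ with the same data. Since $4L^2\le W$, the error is at least $cW^{-s}$.

For the other bound, regard the network as a function of $Y$. Put
$$d=3^A,\quad\beta=\lceil C_0d^3\rceil,\quad\nu=2\beta,\quad\rho=\tfrac13(32\nu^4W^4)^{-T-1},\quad\theta=\rho^3,\quad\xi=\lceil\nu\log(1/\theta)\rceil.$$
This $\theta$ is admissible in Theorem 2, and
$$\xi\le Cd^3(T+1)\log(dW). \tag{15}$$
Take $w$ from Lemma 8.

**Step 1: Taylor approximation.** Let $G=(I+\mathcal M_w)^{-1}$. For small $x$,
$$Y(w+x)=Y(w)+\sum_{j\ge1}(-1)^{j-1}U^*G(\mathcal M_xG)^jU.$$
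By (5), the $j$-th term has norm at most $(4\|x\|)^j$.

Let $P$ have degree at most $d$, with $\|P\|=1$. By (P2) and (P3), the multilinear forms of $P(Y(w)+\cdot)$ have norm at most $C^d$. The integer $j$ has $2^{j-1}$ compositions. So the part of $P(Y(w+x))$ of degree $j$ in $x$ is at most $C^d(8\|x\|)^j$.

Let $p$ be the Taylor polynomial of order $\nu$ of $x\mapsto P(Y(w+\theta x))$. By Lemma 8 and (P2), for $\|x\|\le1$ and both signs,
$$|P(Y(\pm w+\theta x))-p(x)|\le C^d\big((8\theta)^{\nu+1}+4^{-\xi}\big)\le C^\beta\rho^{6\beta}\le\tfrac14\rho^{5\beta}. \tag{16}$$
The last step holds once $C_0$ is large, since that makes $\rho$ small. Theorem 2 and (16) give
$$\sup_{\|x\|\le1}|p(x)|\ge\tfrac12\rho^{3\beta}. \tag{17}$$

**Step 2: fixing all signs.** Treat the scalar
$$\ell=\int_\Omega\operatorname{sgn}(w)\,(\mathcal G-1)$$
as the only pre-activation of an extra ReLU layer, numbered $T+1$. We construct closed balls $\mathcal B_0\supset\dots\supset\mathcal B_{T+1}$ in $\mathbb X$. Here $\mathcal B_0$ is the unit ball, and $\mathcal B_j$ has radius $(32\nu^4W^4)^{-j}$. We require that each pre-activation in the first $j$ ReLU layers has a single sign (positive, negative or zero) on all the inputs
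$$Y(w+\theta x)\quad\text{and}\quad Y(-w+\theta x),\qquad x\in\mathcal B_j.$$

Suppose $\mathcal B_{j-1}$ is given. On its inputs, each earlier ReLU acts as the identity or as zero. Each attention layer at most triples the degree. So the pre-activations of layer $j$ agree on these inputs with at most $W$ polynomials $P_i$ of degree at most $d$.

Discard the zero polynomials and normalize the others to $\|P_i\|=1$. Apply Lemma 9 to their Taylor polynomials $p_i$. By (17), we get a ball $\mathcal B_j$ on which
$$|p_i|\ge\rho^\nu\cdot\tfrac12\rho^{3\beta}=\tfrac12\rho^{5\beta}.$$
Each $p_i$ has constant sign on $\mathcal B_j$. By (16), both $P_i(Y(w+\theta x))$ and $P_i(Y(-w+\theta x))$ have that sign. This completes the induction.

**Step 3: the error.** Take $x\in\mathcal B_{T+1}$ and put $\sigma_\pm=1\pm w+\theta x$. Both belong to $\Sigma$, and
$$\int\operatorname{sgn}(w)(\sigma_\pm-1)=\pm\|w\|_{L^1}.$$
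But $\ell$ has the same sign for both. So the $L^1$ error at one of them is at least $\|w\|_{L^1}\ge c\xi^{-s}$. With (15), this proves the bound for networks.

For a polynomial reconstruction of degree at most $d$, the same argument applies with that $d$, with $T=0$ and with $W=4L^2$. ∎

## Appendix F. Proof of Theorem 4

The upper bound on $\log(1/\mathcal E)$ follows by taking logarithms in Theorem 3.

For the lower bound, we show that error $2\varepsilon$ is attainable within each of three budgets:

- (a) $A\le C\log(1/\varepsilon)$, $T=2$ and $W\le\varepsilon^{-C}$;
- (b) $A=0$ and $T,W\le\varepsilon^{-C}$;
- (c) $A=0$, $T=3$ and $\log W\le\varepsilon^{-C}$.

Budget (a) is Theorem 1.

For (b), start from the network in Step 4 of Appendix C. Its weights are at most $\exp(\tau^C)$, and it has $O(\log\tau)$ layers of pairwise products. So its state entries on the data of $\Sigma$ are also at most $\exp(\tau^C)$, with a larger $C$. As long as errors stay below $1$, each layer amplifies them by at most $\exp(\tau^C)$.

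By Yarotsky (2017, Proposition 3) and rescaling, for $R\ge1$ and $0<\delta<\frac12$ a ReLU network of depth and size $O(\log(R/\delta))$ approximates multiplication on $[-R,R]^2$ within $\delta$. Replace every product by such a network, with $R=1/\delta=\exp(\tau^{C'})$ and $C'$ large. This gives (b).

For (c), take $L$ from Theorem 1 and put $\delta=2^{-L}$. Let $|\cdot|_1$ be the entrywise $\ell^1$ norm. By Theorem 1,
$$|\mathbf D_L(\sigma)-\mathbf D_L(\sigma')|_1\le\delta\quad\Longrightarrow\quad\|\sigma-\sigma'\|_{L^2}\le2\varepsilon.$$
By (4), the data set has a $\delta/2$-net $\{\mathbf D_L(\sigma_j)\}$ with at most $(C/\delta)^{4L^2}$ points. Put
$$b_j=\Big(2-\tfrac2\delta|\mathbf D-\mathbf D_L(\sigma_j)|_1\Big)_+,\qquad\pi_j=\min\Big\{1,\sum_{i\le j}b_i\Big\}-\min\Big\{1,\sum_{i<j}b_i\Big\}.$$
Three ReLU layers compute these numbers. On the data set the $\pi_j$ are nonnegative and sum to $1$. Moreover, $\pi_j>0$ implies $\|\sigma-\sigma_j\|_{L^2}\le2\varepsilon$. The output $\sum_j\pi_j\sigma_j$ gives (c).

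Now put $\varepsilon=e^{-c\Psi}$ with $c$ small. If $\varepsilon\ge\frac12$, then $\Psi$ is bounded and the constant output $1$ suffices. Otherwise $W\ge\varepsilon^{-1/c}$, and one of $A$, $\log T$ and $\log\log W$ is at least $\log(1/\varepsilon)/(3c)$. So one of the three budgets is available, and $\mathcal E\le2e^{-c\Psi}$. ∎

## Appendix G. Limitations, extensions, and future work

**Conductivity class.** Theorem 3 applies to any class containing $\Sigma$, such as a sufficiently large ball of conductivities of bounded variation. Theorem 1 uses two derivatives and a growing number of currents. Neither theorem treats the two-valued inclusions with one to three currents in the experiments of Guo et al. (2023).

**Architecture.** The lower bound does not cover softmax, layer normalization or smooth activations. It also excludes normalization by an exact inverse Gram matrix. Some such exclusion is necessary: with matrix inversion as a primitive, Step 3 of Appendix C takes a bounded number of layers.

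**Precision and training.** The network of Theorem 1 has exponentially large weights and tolerates only exponentially small noise. By Lemma 8, the restriction on noise is inherent in the problem. We do not show that training finds this network.

**Constants.** The constants in Theorem 4 do not match. A natural conjecture is that $d^3$ in Theorem 3 can be replaced by $d^{1+o(1)}$, so that one attention layer at most triples the resolvable frequency. Our proof does not reach this.
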